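# How Much Must the Designer Know? Exact Limits of Elicitation without Verification

Claude

*Autonomous unpublished manuscript*

Waggoner and Chen proved that no mechanism that ignores the information structure is strictly truthful on every information structure. Their theorem leaves open how often such mechanisms fail and how much knowledge would prevent the failure. We answer both questions for real-valued queries such as probabilities, means and variances. First, failure is generic. With two players, at almost every prior, strict truthful reporting is confined to common knowledge, even if the designer knows the joint law of the signals. Second, we count the real numbers the designer must know about the prior. The count is governed by the least number $\tau$ of signal profiles that together contain every private signal. A simple checksum mechanism succeeds with $\tau$ numbers. With fewer, no mechanism succeeds on any open set of priors. This lower bound holds for every nonconstant analytic query when there are two players or all signal combinations are possible. With bounded Borel rewards and a rich enough hidden variable, it holds for generic queries on arbitrary partitions. For two players, we also find the exact tradeoff between designer knowledge and report length.

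Additional Key Words and Phrases: Information elicitation, peer prediction, output agreement, robust mechanism design

## 1. INTRODUCTION

Suppose a platform asks several analysts for the probability of an event that it will never observe. Each analyst has private evidence, and the platform can reward her only by comparing her answer with the others' answers. Whether this makes honesty her unique best response depends on the information structure and on what the platform knows about it.

Waggoner and Chen [2013] formalized this problem. Their main impossibility result (Theorem 3.5) states that, for any nontrivial query, rewards that do not depend on the information structure fail to give strict truthful incentives on some structure. They also showed (Theorem 5.2) that output agreement strictly elicits the answer given by the players' common knowledge.

Their counterexample has one informed player whose peers know nothing. It is a degenerate structure, and it defeats a fully informed designer too. It therefore does not tell us what an ignorant designer can achieve on typical structures, or what knowledge would help her.

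**This paper.** We fix the players' partitions and let the prior vary. We first show that an ignorant designer fails at almost every prior. We then let rewards depend on $k$ smooth statistics of the prior, chosen by the designer. Let $K$ be the least $k$ that permits strict truthfulness on some open set of priors, however small.

Call a signal *private* if no other player has a signal describing the same event. Let $\tau$ be the least number of signal profiles that together contain every private signal. Our main result, Theorem 4.5, says that Waggoner and Chen's obstruction is the only way to have $K=\infty$, and that otherwise

$$\tau-\delta\le K\le\tau .$$

Here $\delta$ counts the identities that link the answers to the law of the signals. It vanishes for generic queries when the hidden variable has more values than there are players. Moreover, $K=\tau$ for *every* nonconstant analytic query if there are two players or if all signal combinations are possible. For example, eliciting probabilities from $n$ analysts with $m$ arbitrarily correlated signals each takes exactly $m$ numbers, for every $n\ge2$.

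**Contributions.** Theorem 3.1 replaces one bad information structure by almost all of them. Theorems 3.4 and 3.6 extend the impossibility to partly informed designers, and Theorem 4.3 gives the matching mechanism. Theorem 4.4 determines, for two players, how much knowledge can be replaced by longer reports.

The main technical step is the lower bound for arbitrary partitions. The usual argument finds two situations in which a player has the same beliefs about her peers but different correct answers. Section 5 gives examples where that argument cannot prove more than $K\ge2$, while $K$ is arbitrarily large.

These results concern single-valued queries, whereas Waggoner and Chen also allow set-valued and randomized ones. Some restriction is necessary, since output agreement does elicit the mode on an open set of priors. Appendix B bounds the knowledge needed for such finite-valued queries.

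### 1.1. Related Work

Waggoner and Chen [2014] showed that common knowledge is essentially the best worst-case guarantee. Peer prediction [Miller et al. 2005] elicits signals under a known, stochastically relevant prior, and Zhang and Chen [2014] showed that stochastic relevance is necessary. Radanovic and Faltings [2013] ruled out signal-only mechanisms that work for all belief models. Their later work [2018] notes a tradeoff between knowledge and report length, and counts the dishonest reports that limited knowledge forces.

Closest to this paper are Frongillo and Witkowski [2017] and Zheng et al. [2021]. They use power diagrams to characterize when a set of possible beliefs admits a truthful mechanism with finitely many reports. For continuous reports, Zheng et al. give necessary conditions, and they derive impossibility results for linear queries under conditional independence. To our knowledge, earlier work does not determine the number of parameters a designer needs when correlations are unrestricted.

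Several ideas come from elsewhere. Measuring information by dimension follows Mount and Reiter [1974]. That incentives for an open set of beliefs force conditions on individual realizations is a theme of Lopomo et al. [2009] and Jehiel et al. [2012]; Lemma 3.2 is in this spirit, for rewards that need not be continuous. Our checksums and independent sets parallel the basic bounds of index coding [Bar-Yossef et al. 2011]. Vaccari [2026] uses authenticated tallies to check traders' reports. Cross-checking reports of commonly known facts goes back to Maskin [1999].

## 2. A MODEL OF ELICITATION WITH A PARTLY INFORMED DESIGNER

There are $n\ge2$ players, each receiving a signal from a finite set. Let $Z$ be the set of signal *profiles* that can occur. The query concerns a hidden variable $\theta$ in a finite set $\Theta$ with $|\Theta|\ge2$. The states of the world are $\Omega=Z\times\Theta$.

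Player $i$'s signal induces a partition $\Pi_i$ of $Z$ into *cells*, and $C_i(z)$ denotes her cell containing $z$. Let $\mathcal C=\Pi_1\cup\dots\cup\Pi_n$, with each subset of $Z$ counted once. A cell is *shared* if it belongs to at least two partitions, and *private* otherwise. Two cells of one player are *twins* if the other players' signals are constant on their union. In a *product structure*, every player has at least two signals and $Z$ contains every combination.

The designer knows the partitions. The players also know a common prior $P$, which has full support on $\Omega$. The *signal law* is $\mu_z=\sum_\theta P(z,\theta)$. For nonempty $E\subseteq Z$, let $q_E$ be the posterior of $\theta$ given $E$.

**Queries and equilibria.** A query is a function $T$ on the open simplex over $\Theta$, and the *answer* at $E$ is $x_E=T(q_E)$. The query is *regular* if it is real-valued, real-analytic and nonconstant. Given reward functions $h_i$, truthful reporting is a strict equilibrium if, for each $i$, each $C\in\Pi_i$ and each report $a\ne x_C$,

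$$\sum_{z\in C}\mu_z\big[h_i(x_C,y_z)-h_i(a,y_z)\big]>0,\qquad y_z=(x_{C_j(z)})_{j\ne i}. \tag{1}$$

Following Waggoner and Chen, if $\hat\Pi_i$ is a coarsening of $\Pi_i$, the *$\hat\Pi_i$-specific* strategy reports $x_E$ for the element $E\in\hat\Pi_i$ that occurs.

A property holds *generically* if it holds on an open set of priors of full measure. A real-analytic function that is not identically zero is generically nonzero. We use two consequences.

- For distinct cells $C,D$, the map $P\mapsto(q_C,q_D)$ is a submersion. Indeed, say $z\in C\setminus D$. Moving mass within a profile of $D$ adjusts $q_D$, and moving mass within $z$ then adjusts $q_C$. So for regular $T$, distinct cells generically have distinct answers, and the differentials $T'(q_C)$ are generically nonzero.
- Without twins, a generic prior is *stochastically relevant*: different cells of a player give different beliefs about the others' signals. This is because two such beliefs either have different supports or have a common support of size at least two.

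**Modeling the designer's knowledge.**

*Definition 2.1.* For a regular query, *$k$ numbers suffice* on an open set $U$ of priors if there are a smooth map $\kappa:U\to\mathbb R^k$ and rewards, depending on $P$ only through $\kappa(P)$, that satisfy (1) at every $P\in U$. Let $K$ be the least $k$ that suffices on some nonempty open set, with rewards that are bounded and Borel for each value of $\kappa$. Put $K=\infty$ if there is no such $k$.

Since $U$ may be tiny, the designer gets an arbitrarily good approximation of the prior for free. We count what she must know exactly.

When taking differentials, we let $P$ range over positive vectors in $\mathbb R^\Omega$, with $\kappa$ and $x=(x_C)_{C\in\mathcal C}$ invariant under scaling. This does not affect (1).

*Definition 2.2.* The *hitting number* $\tau$ is the least size of a subset of $Z$ that meets every private cell. The *defect* $\delta$ of a regular query is the generic dimension of

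$$\{(\lambda,c)\in\mathbb R^Z\times\mathbb R^{\mathcal C}:\ \lambda\cdot d\mu+c\cdot dx=0\}.$$

The form $\sum_C c_C\,\mu(C)\,dx_C$ vanishes on $\ker d\mu$ exactly when

$$\sum_{C\ni z}c_C\,T'(q_C)=0\quad\text{for every }z\in Z. \tag{2}$$

Since the $d\mu_z$ are independent, $\delta$ is also the generic dimension of the solution space of (2).

## 3. IMPOSSIBILITY RESULTS

### 3.1. The prevalence of failure

Call a Borel query with values in $\mathbb R^d$ *diffuse* if each of its level sets has measure zero. Regular queries are diffuse, and so is the query asking for the whole posterior.

**THEOREM 3.1.** *Let $T$ be diffuse, and let the rewards be Borel functions of the reports and the signal law. For almost every prior, every strict equilibrium in which each player $i$ uses a $\hat\Pi_i$-specific strategy satisfies*

$$\mathbf 1_E\in\operatorname{span}\{\mathbf 1_D: D\in\hat\Pi_j,\ j\ne i\}\quad\text{for all }i\text{ and }E\in\hat\Pi_i .$$

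*In particular:*

1. *With two players, $\hat\Pi_1=\hat\Pi_2$ is a coarsening of the common-knowledge partition.*
2. *In a product structure, every $\hat\Pi_i$ is trivial.*

PROOF. There are finitely many profiles of coarsenings. Fix one that violates the condition at $(i,E)$, and let $S$ be the set of priors at which it gives a strict equilibrium. The complement of $S$ is the projection of a Borel set of priors and deviations, so $S$ is Lebesgue measurable.

Choose $f\in\mathbb R^Z$ orthogonal to the displayed span, with $\sum_{z\in E}f(z)=1$. For $\eta\in\mathbb R^\Theta$ summing to zero, put

$$P_\eta(z,\theta)=P(z,\theta)+f(z)\eta(\theta).$$

All priors of this form have the same signal law and the same reports by players other than $i$. Player $i$ therefore faces the same decision problem under each of them. However, the posterior at $E$ becomes $q_E+\eta/\mu(E)$. By uniqueness of the best response, $T(q_E+\eta/\mu(E))$ takes a single value on $\{\eta:P_\eta\in S\}$. This set is null because $T$ is diffuse, so $S$ is null by Fubini's theorem.

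With two players, the condition makes each coarsening a refinement of the other. They are then equal, and so coarsen the meet of $\Pi_1$ and $\Pi_2$. In a product structure, $\mathbf 1_E$ depends only on $i$'s signal, while functions in the span do not depend on it. So $E=Z$. □

The same proof applies to many independent tasks, and to reports that also include the player's signal and her prediction of the others' signals. In each case the perturbation preserves her beliefs about everything her peers submit.

### 3.2. Knowledge required for truthfulness

From now on $T$ is regular. The next lemma says that if a player's beliefs can vary freely, her answer must be determined, to first order, by her peers' reports at a *single* profile. It is proved in Appendix A.

**LEMMA 3.2.** *Let $X$ be a smooth manifold. Let $\alpha:X\to\mathbb R$ and $y_1,\dots,y_r:X\to\mathbb R^l$ be smooth, with each $y_z$ of constant rank. Let $B\subseteq\mathbb R^r_{>0}$ be nonempty and open, and let $h$ be bounded and Borel. Suppose that for all $\xi\in X$ and $b\in B$, the unique maximizer of*

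$$a\mapsto\sum_z b_z\,h(a,y_z(\xi))$$

*is $\alpha(\xi)$. Then at each point of $X$, there is a $z$ for which $d\alpha$ is a linear combination of the coordinates of $dy_z$.*

Given $\kappa$ and a prior, define

$$W=\{(\lambda,c):\lambda\cdot d\mu+c\cdot dx\in\operatorname{span}(d\kappa_1,\dots,d\kappa_k)\}.$$

This is the space of first-order constraints known to the designer. Let $\Lambda$ be its projection to $\mathbb R^Z$, and let $W_0=\{c:(0,c)\in W\}$. At a generic prior,

$$\dim\Lambda+\dim W_0=\dim W\le k+\delta. \tag{3}$$

**LEMMA 3.3.** *Suppose $k$ numbers suffice on $U$. On a dense open subset of $U$, each private cell $C$ satisfies at least one of the following.*

- **(A)** *$\Lambda$ contains a nonzero vector supported on $C$.*
- **(B)** *$W_0$ contains a vector $c$ with $c_C\ne0$ that is supported on the cells meeting $C$.*

*If the rewards are bounded and Borel, (B) can be replaced by:*

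- **(B′)** *For some $z\in C$, $W_0$ contains a vector $c$ with $c_C\ne0$ that is supported on the cells containing $z$.*

PROOF. On a dense open subset of $U$, every subfamily of the functions $\kappa_j,\mu_z,x_D$ has locally constant rank. Take a prior in this subset, and let $F$ be a small piece of the fiber of $\kappa$ through it. By the constant rank theorem, $F$ is a manifold with tangent space $\ker d\kappa$, the image $X=x(F)$ is a manifold, and $x:F\to X$ is a submersion. One mechanism satisfies (1) throughout $F$.

Suppose (A) fails. Then the forms $d\mu_z$, $z\in C$, are independent modulo $d\kappa$ and $dx$. Hence

$$(x,(\mu_z)_{z\in C}):F\to X\times\mathbb R^C$$

is a submersion at our prior. After shrinking $X$, its image contains a product $X\times B$ with $B$ open. So (1) holds at $C$ for all answer vectors in $X$ and all weights in $B$.

Let $y$ list the answers of the cells other than $C$ that meet $C$. Since $C$ is private, $y$ determines every $y_z$ in (1). Fixing the weights shows that $x_C$ is constant on the fibers of $y$ in $X$. As $y$ has constant rank, $dx_C$ is a linear combination of the coordinates of $dy$ on $X$. Pulled back to $F$, this relation is a form vanishing on $\ker d\kappa$, which gives (B).

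For bounded Borel rewards, apply Lemma 3.2 with $\alpha=x_C$ and pull back in the same way. This gives (B′). □

**THEOREM 3.4.** *For arbitrary partitions, $K\ge\tau-\delta$.*

PROOF. Suppose $k$ numbers suffice with bounded Borel rewards. Take a prior at which (3) and Lemma 3.3 hold. We construct a hitting set of size at most $k+\delta$.

First choose $\dim\Lambda$ profiles such that restriction to these coordinates is injective on $\Lambda$. Every nonzero vector of $\Lambda$ is nonzero at one of them. So they meet every cell satisfying (A).

For each remaining private cell $C$, choose a vector $c^C$ and a profile $z^C$ as in (B′). Select a basis of the span of these vectors from among them, and add the corresponding profiles. At most $\dim W_0$ profiles are added. For each remaining $C$, the vector $c^C$ has a nonzero $C$-coordinate, so some basis vector $c^D$ does too. By (B′), $z^D\in C$.

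Every private cell is now hit, and (3) gives $\tau\le k+\delta$. □

### 3.3. Removing the defect

Call $T$ *mean-like* if all the differentials $T'(q)$ are multiples of one vector. In that case $T(q)=f(\mathbb E_q\,t)$ for some nonconstant $t:\Theta\to\mathbb R$ and nonconstant analytic $f$. Generically, each $dx_C$ is then a nonzero multiple of the differential of the conditional mean of $t$. In linear algebra at a generic prior, we may therefore assume that $x_C$ is that mean.

**PROPOSITION 3.5.** *The defect is zero in each of the following cases.*

1. *$T$ is not mean-like, and either $n=2$ or the structure is a product.*
2. *$|\Theta|>n$ and the query is the entropy $H$.*
3. *$|\Theta|>n$ and the query is $T+\varepsilon H$, where $T$ is any regular query and $\varepsilon$ avoids a finite set.*

PROOF. (1) Generically, $T'(q_C)$ and $T'(q_D)$ are independent for all distinct $C,D$. With two players, each equation in (2) has at most two terms, so $c=0$. In a product structure, subtract the equations of two profiles that differ in one player's signal. Two terms remain, and again $c=0$.

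(2) For $p\in\mathbb R^Z_{>0}$, put $\ell_C(p)=\sum_{z\in C}p_z$. The functions $1$ and $\log\ell_C$, $C\in\mathcal C$, are linearly independent, because the rational forms $d\ell_C/\ell_C$ have poles on distinct hyperplanes. Modulo constant vectors, $-H'(q_C)$ is the vector $(\log\ell_C(P(\cdot,\theta)))_{\theta}$.

At most $n$ cells contain a given $z$, and we may choose the $|\Theta|\ge n+1$ evaluation points $P(\cdot,\theta)$ freely. So the differentials $H'(q_C)$, $C\ni z$, are independent at some prior, and hence generically. Then (2) forces $c=0$.

(3) Take a prior and a nonzero maximal minor of $dx$ on $\ker d\mu$ for the query $H$. The same minor for $T+\varepsilon H$ is a polynomial in $\varepsilon$ with nonzero leading coefficient. □

Means always have positive defect, since all players' answers have the same expectation. In a product structure, this does not help the designer.

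**THEOREM 3.6.** *Consider a product structure whose largest signal set has size $m$. If $k$ numbers suffice on a nonempty open set, with arbitrary rewards, then $k\ge m$.*

PROOF. Let player 1 have $m$ cells, and work at a generic prior where Lemma 3.3 holds. All cells are private. Suppose $s$ of player 1's cells satisfy (B). Their witnesses are independent, so $\dim W_0\ge s$. The other $m-s$ cells satisfy (A). Choosing one witness for each gives a subspace $\Lambda_1\subseteq\Lambda$ of dimension $m-s$. If $T$ is not mean-like, then $\delta=0$ and (3) finishes the proof.

Now let the answers be means. The solutions of (2) take a constant value $\gamma_i$ on each $\Pi_i$, with $\sum_i\gamma_i=0$. Thus $\delta=n-1$. For such $\gamma$, put

$$g_\gamma(z)=\sum_i\gamma_i\,x_{C_i(z)} .$$

Differentiating the identity $\sum_z\mu_zg_\gamma(z)=0$ shows that these vectors form a subspace $G\subseteq\Lambda$. We need one fact about it:

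$$\text{if }g_\gamma\text{ vanishes on }C\cap D\text{ for some }C\in\Pi_1,\ D\in\Pi_2,\text{ then }\gamma=0. \tag{4}$$

Indeed, varying the signal of player $j\ge3$ gives $\gamma_j=0$. Then $\gamma_1(x_C-x_D)=0$, so $\gamma=0$. In particular, $\dim G=n-1$.

Suppose $k\le m-1$. By (3), $\dim\Lambda\le m-s+n-2$, so $\Lambda_1\cap G$ contains some $g\ne0$. By (4), $g$ does not vanish identically on any cell of player 1. Hence $s=0$, and $\Lambda_1$ consists of the vectors $\phi g$ with $\phi$ a function of player 1's signal.

Restriction to one cell of player 1 is injective on $G$ and maps $\Lambda_1$ to a line. So $\dim(\Lambda_1\cap G)=1$ and $\dim(\Lambda_1+G)=m+n-2$. Now (3) forces $W_0=0$ and $\Lambda=\Lambda_1+G$.

Any cell $D$ of player 2 must therefore satisfy (A), with a witness $\phi g+g'$ where $g'\in G$. This witness vanishes on another cell $D'$ of player 2. For each $C\in\Pi_1$, the vector $\phi(C)g+g'\in G$ thus vanishes on $C\cap D'$, and it is zero by (4). So the witness is zero, a contradiction. □

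## 4. CHECKSUM AGREEMENT MECHANISMS

Output agreement tests whether two reports are equal. We instead test whether reports add up to a known number. Assume there are no twins. Fix a generic prior $P^0$, so that it is stochastically relevant and distinct cells have distinct answers.

*Definition 4.1.* For each player, choose disjoint open intervals around her possible answers under $P^0$. A reported answer in one of these intervals is *decoded* as the corresponding signal. A *check* is a linear equation in the reported numbers, attached to a profile, whose right-hand side is zero or one of the designer's numbers.

A *checksum agreement mechanism* pays everyone $-3$ if some report cannot be decoded. Otherwise, let $\hat z$ be the decoded signals, and let $b$ be the belief about the others' signals that $\hat z_i$ induces under $P^0$. Player $i$ receives

$$2b(\hat z_{-i})-\|b\|_2^2-\min\{1,\ \text{total absolute violation of the checks attached to }\hat z\}.$$

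The first two terms are peer prediction with the quadratic score [Miller et al. 2005].

**LEMMA 4.2.** *Suppose truthful reports satisfy all checks. Suppose also that, for each $i$ and $C\in\Pi_i$, the checks attached to profiles in $C$ determine $i$'s report when the others are truthful. Then truthful reporting is a strict equilibrium at all priors near $P^0$.*

PROOF. Near $P^0$, truthful reports are decoded correctly and incur no penalty. The quadratic score strictly prefers the correct signal to every other signal at $P^0$, and hence nearby. A false report decoded as the correct signal has the same score as the truth, but violates a check with positive probability. An undecodable report earns less than any decodable one. □

**THEOREM 4.3.** *If there are no twins, then $\tau$ numbers suffice, with bounded Borel rewards, on a neighborhood of every generic prior. If $\tau\ge1$, they suffice on a single open set of full measure.*

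PROOF. Let $Y$ be a minimum hitting set. For each $z\in Y$, give the designer

$$\kappa_z(P)=\sum_i x_{C_i(z)}(P),$$

and attach to $z$ the check $\sum_i a_i=\kappa_z$. Also attach the check $a_i-a_j=0$ to every profile $z$ with $C_i(z)=C_j(z)$. The first kind of check determines the answer at each private cell, and the second does so at each shared cell. Lemma 4.2 applies.

For the last claim, the Vitali covering theorem gives countably many disjoint balls that cover almost every prior, each compactly contained in one of these neighborhoods. On each ball, $\kappa$ is bounded. Add a constant to its first coordinate on each ball so that the ranges become disjoint. The resulting map is smooth on the union of the interiors, and it reveals both the ball and the checksums. □

### 4.1. Trading knowledge for longer reports

Players know the prior, so they can supply checksums themselves. Suppose each of two players appends $e$ real numbers to her answer. For each signal, the designer prescribes these numbers as continuous functions of the prior, and the whole prescribed report must be the unique best response. Define $K_e$ as in Definition 2.1, so that $K_0=K$.

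Form the bipartite graph whose vertices are the private cells, with an edge between any two that intersect. With two players, a shared cell meets no other cell, so this graph has no isolated vertex. Let $\Gamma(I)$ be the set of neighbors of a vertex set $I$.

**THEOREM 4.4.** *For two players without twins, any regular query and any integer $e\ge0$,*

$$K_e=\max_{I\text{ independent}}\big(|I|-e\,|\Gamma(I)|\big).$$

*The lower bound holds even for continuous $\kappa$ and arbitrary rewards.*

PROOF. *Lower bound.* Fix a nonempty independent set $I$ and a generic prior in $U$. Let $L$ be the linear space of perturbations of $P$ that preserve the beliefs about the opponent's signal at every $C\in I$. We claim that the forms $dx_D$, $D\in I\cup\Gamma(I)$, are independent on $L$.

Suppose $\sum_D c_D\,\mu(D)\,dx_D$ vanishes on $L$. Since $L\supseteq\ker d\mu$, equation (2) holds. If $T$ is not mean-like, then $c=0$ by Proposition 3.5. For means, (2) gives $c_D=-c_C$ whenever $D$ is a neighbor of $C\in I$. Scaling $P$ on $C$ is a direction in $L$, because the cells in $I$ are disjoint. Evaluating on this direction gives

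$$c_C\Big[\mu(C)\,x_C-\sum_{D\in\Gamma(\{C\})}\mu(C\cap D)\,x_D\Big]=0 .$$

Some neighbor $D$ is not contained in $C$. Otherwise $C$, being private, would contain two of the opponent's cells, and these would be twins. Moving mass within a profile of $D\setminus C$ changes $x_D$ and nothing else in the bracket. So the bracket is generically nonzero, and the claim follows.

By the claim, there is a smooth family of priors $P(w)\in U$, indexed by an open subset of $\mathbb R^I$, along which $(x_C)_{C\in I}=w$ while the beliefs at $I$ and the answers at $\Gamma(I)$ stay fixed. Map $w$ to the designer's numbers together with the appended numbers at $\Gamma(I)$. This image determines the decision problem at each $C\in I$, and hence the unique best response $w_C$. The map is therefore a continuous injection into $\mathbb R^{k+e|\Gamma(I)|}$. Invariance of domain gives $k+e|\Gamma(I)|\ge|I|$.

*Upper bound.* Let $v$ be the number of private cells. Give each of them one *answer slot* and $e$ *spare slots*. Join the answer slot of each cell to all slots of its neighbors. In this bipartite graph, take a maximum matching, of size $\nu$. Assign checks as follows, attaching each to a profile in the cell or cells involved.

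- For two matched answer slots, the designer learns and checks their sum.
- A spare slot matched to an answer slot must equal that answer.
- For an unmatched answer slot, the designer learns and checks the answer.
- All other appended numbers must be zero, and the two answers at a shared cell must agree.

Each reported number occurs in a check that contains no other number of the same player, so Lemma 4.2 applies. Each matched edge saves one number, so the designer learns $v-\nu$ numbers.

By König's theorem, $\nu$ is the minimum size of a vertex cover. In any cover, the cells whose answer slots are omitted form an independent set $I$, and the cover contains all spare slots of $\Gamma(I)$. Conversely, every independent $I$ gives a cover of size $v-|I|+e|\Gamma(I)|$. Hence $v-\nu$ is the stated maximum. □

For a product structure with $m_1\ge m_2$ signals, the formula reads $K_e=\max\{0,\,m_1-e\,m_2\}$.

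### 4.2. The exact amount of knowledge

**THEOREM 4.5 (MAIN THEOREM).** *Let $T$ be regular. If some player has twins, then $K=\infty$. Otherwise $\tau-\delta\le K\le\tau$, and $K=\tau$ in each of the following cases:*

1. *there are two players;*
2. *the structure is a product, in which case $\tau=\max_i|\Pi_i|$;*
3. *the partitions are arbitrary and $\delta=0$, as for the queries in Proposition 3.5(2) and (3).*

*In the first two cases, the lower bound holds for arbitrary rewards.*

PROOF. Twins face the same decision problem and generically have different answers, so (1) fails. This is Waggoner and Chen's argument. Without twins, Theorems 3.4 and 4.3 give the two bounds and case (3).

For case (2), number each player's signals from 1. The profiles $(\min\{s,|\Pi_i|\})_i$, for $1\le s\le\max_i|\Pi_i|$, form a minimum hitting set. Apply Theorem 3.6.

For case (1), $\tau$ is the minimum size of an edge cover of the graph of private cells. In a bipartite graph without isolated vertices, this equals the maximum size of an independent set, by König's edge cover theorem. Apply Theorem 4.4 with $e=0$. □

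The defect cannot be dropped in general. Let $Z=\{1,2,3,4\}$, let players 1 and 2 observe $z$, and let $\Pi_3=\{\{1,2\},\{3,4\}\}$. For a mean, $\tau=\delta=2$. Pay players 1 and 2 for agreeing. Charge player 3 her squared distance from player 1's report, capped at a large constant. This is strictly truthful at every prior, so $K=0=\tau-\delta$.

## 5. COMPARISON WITH EARLIER MECHANISMS AND BOUNDS

Table I. What the designer uses and what she obtains

| Mechanism | Elicits | Condition on the prior | Designer uses |
|---|---|---|---|
| Peer prediction [Miller et al. 2005] | signal | stochastic relevance | signal law |
| Kong and Schoenebeck [2018] | posterior | conditional independence, rank condition | prior of $\theta$ |
| Output agreement | common-knowledge answer | none | nothing |
| Checksum agreement | private answer to a regular query | generic, no twins | $\tau$ numbers |

**Mechanisms.** In a product structure with $m$ signals per player, the signal law has $m^n-1$ parameters. By Theorem 3.1, knowing all of them almost never lets the designer elicit a probability, whereas $m$ checksums do. Conditionally independent priors form a null set, so the mechanisms built for them do not conflict with our lower bounds.

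**Lower bounds.** The standard necessary condition for elicitation is that different correct answers never come with the same beliefs about peers' reports [Zheng et al. 2021, Proposition 3.3]. The following example shows that Theorem 3.4 is stronger by an unbounded amount.

Let $Z=\mathbb F_2^r$ with $r\ge2$, and let one player observe each nonzero linear functional. The cells are the affine hyperplanes. They are all private, and there are no twins. A set meets every affine hyperplane exactly when it is contained in none, so $\tau=r+1$. For the entropy query with $|\Theta|>n$, we get $K=r+1$.

Now give the designer just two numbers: for $s=0,1$, the sum over all players of the answer at signal $s$. Each cell meets both cells of every other player, and the others' signals determine a player's own. Near a generic prior, her beliefs about her peers' reports therefore reveal her signal and all their answers. With the two sums, these determine her own answer. So two numbers satisfy the standard condition, although $r+1$ are necessary.

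## 6. CONCLUSIONS

For real-valued analytic queries, the impossibility found by Waggoner and Chen holds at almost every prior in the settings of Theorem 3.1. In the cases covered by Theorem 4.5, it persists on every open set until the designer knows $\tau$ numbers, and $\tau$ numbers overcome it almost everywhere.

Three questions remain open. For three or more players with a non-product structure and positive defect, we locate $K$ only between $\tau-\delta$ and $\tau$. We do not know whether Theorem 3.4 holds for unbounded rewards. We also do not determine the count for vector-valued queries. Finally, our mechanisms make truthful reporting a strict equilibrium but do not exclude other equilibria.

## APPENDIX A. PROOF OF LEMMA 3.2

Suppose the conclusion fails at some point. We show that changing the report by $\eta$ changes rewards, on average, by an amount exponentially small in $1/\eta$. Summing these changes will contradict strictness.

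*Coordinates and flows.* Since $d\alpha\ne0$, after translating reports we may choose coordinates $(a,u)\in\mathbb R\times\mathbb R^p$ centered at the point, with $\alpha=a$. If $p=0$, integrals below mean evaluation at the single point.

Near the origin, each $\ker dy_z$ is a smooth subbundle on which $da$ does not vanish. It therefore contains a smooth vector field $\partial_a+\zeta_z(a,u)\cdot\partial_u$. Choose $R>0$ so that these fields are defined near $Q=\{|a|\le R,\ |u|\le2R\}$. Extend each $\zeta_z$ from $Q$ to a smooth, compactly supported function on $\mathbb R^{1+p}$.

Let $\varphi_z^{a,a'}$ be the resulting flow on $\mathbb R^p$ from time $a$ to time $a'$, and let $J_z^{a,a'}$ be its Jacobian determinant. There is a constant $M\ge1$ such that

$$|\varphi_z^{a,a'}(u)-u|\le M|a'-a|,\qquad |\log J_z^{a,a'}(u)|\le M|a'-a| .$$

Put $\bar a=R/(4M)$. For $0\le a\le a'\le\bar a$ and $|u|\le3R/2$, the flow line stays in $Q$, so

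$$y_z\big(a',\varphi_z^{a,a'}(u)\big)=y_z(a,u). \tag{5}$$

*One small step.* Fix $b\in B$ and $c>0$ with $b+[-c,c]^r\subseteq B$. For a large integer $N$, let $\eta=\bar a/N$, $a=j\eta$ and $a'=a+\eta$, where $0\le j<N$. Write $\varphi_z$ and $J_z$ for the flow from $a$ to $a'$ and its Jacobian. For $|u|\le2R$, define

$$f_z^j(u)=h(a',y_z(a,u))-h(a,y_z(a,u)),$$

$$g_z^j(u)=h(a',y_z(a',u))-h(a,y_z(a',u)).$$

By (5), $g_z^j\circ\varphi_z=f_z^j$ on $|u|\le3R/2$. The report $a$ is optimal at $(a,u)$ for the weights $b_z+c\operatorname{sign}f_z^j(u)$. The report $a'$ is optimal at $(a',u)$ for the weights $b$. Hence

$$\sum_z b_zf_z^j\le-c\sum_z|f_z^j|,\qquad \sum_z b_zg_z^j\ge0. \tag{6}$$

For a constant $\sigma>0$, put

$$V(u)=e^{-\sigma\min\{|u|,R\}/\eta},\qquad w(u)=V(u)-e^{-\sigma R/\eta}.$$

Then $w$ is nonnegative and vanishes for $|u|\ge R$. Since $V(\varphi_z(u))/V(u)$ lies in $[e^{-\sigma M},e^{\sigma M}]$,

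$$|w(\varphi_z(u))J_z(u)-w(u)|\le\big[e^{M\eta}(e^{\sigma M}-1)+e^{M\eta}-1\big]V(u).$$

Fix $\sigma$ small enough that the bracket is at most $c/(2\max_zb_z)$ for all large $N$. Both $w$ and $w\circ\varphi_z$ vanish for $|u|>3R/2$. Using (6) and changing variables,

$$
\begin{aligned}
0\le\sum_zb_z\int w\,g_z^j
&=\sum_zb_z\int(w\circ\varphi_z)\,J_z\,f_z^j\\
&\le-c\int w\sum_z|f_z^j|+\frac c2\int_{|u|\le3R/2}V\sum_z|f_z^j| .
\end{aligned}
$$

Substitute $V=w+e^{-\sigma R/\eta}$. Since $h$ is bounded, we obtain $\int w\sum_z|f_z^j|=O(e^{-\sigma R/\eta})$. For large $N$, we have $w\ge\frac12e^{-\sigma R/(2\eta)}$ on $|u|\le R/2$. Therefore, uniformly in $j$,

$$\int_{|u|\le R/2}|f_z^j|=O\big(e^{-\sigma R/(2\eta)}\big). \tag{7}$$

*Summing the steps.* For $|u|\le R/4$, the points $\varphi_z^{0,j\eta}(u)$ lie in the ball of radius $R/2$. By (5),

$$h(\bar a,y_z(0,u))-h(0,y_z(0,u))=\sum_{j=0}^{N-1}f_z^j\big(\varphi_z^{0,j\eta}(u)\big).$$

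The Jacobians of these flows are at least $e^{-R/4}$. By (7), the absolute value of the left side has integral $O(Ne^{-\sigma RN/(2\bar a)})$ over $|u|\le R/4$. It does not depend on $N$, so it vanishes for almost every such $u$, simultaneously for all $z$. At such a point $(0,u)$, the reports $0$ and $\bar a$ earn the same reward. This contradicts uniqueness of the maximizer. □

## APPENDIX B. QUERIES WITH FINITELY MANY ANSWERS

For finite-valued queries, we measure knowledge by the number of mechanisms the designer must choose among. Here each player reports her signal together with her answer, and no regularity is assumed.

**PROPOSITION B.1.** *Consider a product structure whose largest signal set has size $m$, and a query taking exactly $r\ge2$ values. For every stochastically relevant signal law $\mu$, there are $r^m$ mechanisms such that each prior with law $\mu$ has a strict truthful equilibrium in one of them. For a nonempty open set of signal laws, at least $r^{m-1}$ mechanisms are needed.*

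PROOF. For the upper bound, identify the answers with $\mathbb Z_r$ and take $m$ profiles that meet every cell. Score the reported signals by peer prediction. At each of these profiles, penalize any failure of the sum of the answers modulo $r$. The proof of Lemma 4.2 applies, and there are $r^m$ possible lists of sums.

For the lower bound, let player 1 have signals $1,\dots,m$, and write $w$ for the others' signals. Take any $\mu$ satisfying $\sum_{s<m}\mu(s,w)<\mu(m,w)/|\Theta|$ for all $w$. Choose posteriors $q^1,\dots,q^r$ with distinct answers, and let $p$ be uniform on $\Theta$. For each map $f:\{1,\dots,m-1\}\to\{1,\dots,r\}$, define

$$P_f(\cdot\mid s,w)=q^{f(s)}\quad(s<m),\qquad P_f(\cdot\mid m,w)=p+\sum_{s<m}\frac{\mu(s,w)}{\mu(m,w)}\big(p-q^{f(s)}\big).$$

These define full-support priors under which $\theta$ is uniform given $w$. So player 1's beliefs about her peers' reports do not depend on $f$. Distinct maps $f$ prescribe different reports for her at some signal, so no mechanism is strictly truthful for two of them. □
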